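# Bilevel Optimization: Optimal Complexity with Hessian-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of nonconvex-strongly-convex bilevel optimization when gradients and Hessian-vector products are available. Let $\kappa$ be the lower-level condition number and $\epsilon$ the target hypergradient norm. For stochastic oracles of bounded variance, we prove that the complexity is $\Theta(\kappa^7\epsilon^{-4})$. This improves both the $O(\kappa^9\epsilon^{-4})$ guarantee of Ji, Yang and Liang and the known lower bound $\Omega(\kappa^4\epsilon^{-4})$. For exact oracles, we prove that the complexity is $\Theta(\kappa^{7/2}\epsilon^{-2})$. That rate was known to be optimal only for gradient oracles, and only up to logarithmic factors. Our upper and lower bounds agree up to constants, and the lower bounds hold for all randomized algorithms. The hard instances are built from a smooth binary search tree placed entirely in the lower-level problem.

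## 1 Introduction

Meta-learning and hyperparameter selection lead to problems of the form
$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).\tag{1}$$
We consider the case in which $g(x,\cdot)$ is strongly convex and $\Phi$ may be nonconvex. The goal is a point with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. Ji et al. (2021) write $\epsilon$ for our $\epsilon^2$, and we convert their rates accordingly. Rates stated only in $\kappa$ and $\epsilon$ refer to the *standard regime*: the strong convexity modulus is of order $1/\kappa$, all other problem constants are fixed and positive, and $\epsilon$ is below a constant.

For exact oracles, Ji et al. (2021) showed that approximate implicit differentiation (AID) with warm starts uses $O(\kappa^4\epsilon^{-2})$ calls. The exponent was later reduced to $7/2$. Zhang et al. (2026) showed that $7/2$ is optimal for methods that see only gradients, and left the logarithmic factors open. For methods that also see Hessian-vector products, such as AID, the best lower bound we know has exponent $5/2$ (Chen et al., 2026).

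- Our first question is what the exact deterministic complexity is, and whether Hessian-vector products reduce it.

In the stochastic problem, $f=\mathbb E F(\cdot;\xi)$ and $g=\mathbb E G(\cdot;\zeta)$ are observed through samples. Here the gap is much wider. For stochastic Hessian-vector oracles, Chen et al. (2026, Table 4) list the bound $\kappa^9\epsilon^{-4}$ of stocBiO (Ji et al., 2021) against a lower bound of $\kappa^4\epsilon^{-4}$.

- Our second question is which exponent between 4 and 9 is correct.

**Table 1.** Total number of calls with exact oracles.

| Reference | Upper bound | Lower bound | Lower bound covers Hessian-vector products |
|---|---|---|---|
| Ji et al. (2021) | $O(\kappa^4\epsilon^{-2})$ | – | – |
| Chen et al. (2026) | $\tilde O(\kappa^{7/2}\epsilon^{-2})$ | $\Omega(\kappa^{5/2}\epsilon^{-2})$ | yes |
| Zhang et al. (2026) | $\tilde O(\kappa^{7/2}\epsilon^{-2})$ | $\Omega(\kappa^{7/2}\epsilon^{-2}/\mathrm{polylog}\,\kappa)$ | no |
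| **Theorems 1 and 2** | $O(\kappa^{7/2}\epsilon^{-2})$ | $\Omega(\kappa^{7/2}\epsilon^{-2})$ | yes |

**Table 2.** Stochastic oracles. Gc counts gradients, and MV counts Jacobian- and Hessian-vector products together.

| Reference | Gc$(F)$ | Gc$(G)$ | MV$(G)$ | Total |
|---|---|---|---|---|
| Ji et al. (2021) | $O(\kappa^5\epsilon^{-4})$ | $O(\kappa^9\epsilon^{-4})$ | $\tilde O(\kappa^6\epsilon^{-4})^\dagger$ | $O(\kappa^9\epsilon^{-4})$ |
| **Theorem 3** | $O(\kappa^4\epsilon^{-4})$ | $\tilde O(\kappa^7\epsilon^{-2})$ | $O(\kappa^7\epsilon^{-4})$ | $O(\kappa^7\epsilon^{-4})$ |
| Chen et al. (2026) | | | | $\Omega(\kappa^4\epsilon^{-4})$ |
| **Theorem 4** | | | | $\Omega(\kappa^7\epsilon^{-4})$ |

$^\dagger$ As stated there. With their parameter choices, the count $KBQ/(\eta\mu)$ in their proof evaluates to $\tilde O(\kappa^7\epsilon^{-4})$.

### 1.1 Main Contributions

In the stochastic setting we show that the correct exponent is 7. The dominant cost of stocBiO is re-estimating $\nabla_yg$ from large batches at every iteration. Our algorithm instead carries one estimate along its path by Hessian-vector products. The matching lower bound exceeds the previous one by a factor $\kappa^3$. It holds even if $f$ is a known linear function and each call reveals a whole sample Hessian.

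In the deterministic setting we remove the multiplicative logarithms from both bounds and extend the lower bound to Hessian-vector products. Since gradients alone attain the upper bound, exact products improve the worst case by at most a constant factor. The lower bound also allows any ratio $\rho/\mu$ of the Hessian Lipschitz constant to the strong convexity modulus, for sufficiently small $\epsilon$. Zhang et al. (2026) assume $\rho/\mu\le\kappa^2$ and list larger ratios as open.

### 1.2 Related Work

**Bilevel algorithms.** Nonasymptotic analysis of (1) goes back to Ghadimi and Wang (2018). We keep the warm-started AID structure of Ji et al. (2021), and several other ingredients of our method are also known:

- Reuse of the upper gradient, and the linearly tilted subproblem behind our gradient-only variant, appear in Zhang et al. (2026).
- Gradient tracking by stochastic Hessian-vector products was used in single-level optimization by Arjevani et al. (2020).
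- Normalized steps for controlling tracking errors were used by Fang et al. (2018).

Zhou et al. (2026) study single-loop stochastic AID. We recall an upper bound with exponent 7 being announced in a version of that paper. We have not checked that claim or its hypotheses, and the later comparison by Chen et al. (2026) lists 9.

If every sample loss is smooth and a sample can be evaluated at several points, variance reduction gives $\tilde O(\mathrm{poly}(\kappa)\epsilon^{-3})$ (Yang et al., 2021; Khanduri et al., 2021). Our stochastic lower bound does not apply to that stronger model.

**Lower bounds.** We use the hidden directions and radial clipping of Carmon et al. (2020), and the Bernoulli masking of Arjevani et al. (2023). A quadratic path that amplifies by $\kappa$ and delays by $\sqrt\kappa$ is the mechanism of Chen et al. (2026). Pan and Yang (2026) and Wu et al. (2026) store a bounded part of a hard function in a scalar lower variable.

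The closest construction is that of Zhang et al. (2026). It combines radial penalties, a delay against randomized algorithms, and a recursive hierarchy, at a polylogarithmic loss. Our new ingredient is a tree whose layers have geometrically summable regularity costs.

## 2 Algorithms

Write $z=(x,y)$ and $z^*(x)=(x,y^*(x))$. Implicit differentiation gives (Ji et al., 2021, Proposition 1)
$$\nabla\Phi(x)=\nabla_xf(z^*)-\nabla_x\nabla_yg(z^*)\,v^*(x),\qquad v^*(x)=[\nabla_y^2g(z^*)]^{-1}\nabla_yf(z^*).$$
Both settings share one outer loop. Its parameters are fixed in Section 4.

**Algorithm 1.** Start from $x_0=0$, $v_{-1}=0$ and a given $y_{-1}$. For $k=0,\dots,K-1$:

1. Obtain $y_k$ from $y_{k-1}$ by one *Y-step* (by $S$ of them if $k=0$).
2. If $T$ divides $k$, set $c_k=(c_{k,x},c_{k,y})=\nabla f(x_k,y_k)$. Otherwise set $c_k=c_{k-1}$.
3. Obtain $v_k$ from $v_{k-1}$ by one *V-step* (by $S$ of them if $k=0$).
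4. Set $h_k=c_{k,x}-\nabla_x\nabla_yg(x_k,y_k)v_k$.
5. Set $x_{k+1}=x_k-\eta h_k/\|h_k\|$, with no move if $h_k=0$.

Output $x_{\hat k}$, where $\hat k$ is uniform among the $K/2$ indices with the smallest $\|h_k\|$.

### 2.1 Algorithm for Deterministic Bilevel Optimization

A Y-step runs $\lceil4\sqrt\kappa\rceil$ iterations of the accelerated gradient method FISTA, with stepsize $1/L$, on $g(x_k,\cdot)$. A V-step does the same on the function of $v$ whose gradient is $\nabla_y^2g(x_k,y_k)v-c_{k,y}$.

The *gradient-only variant* replaces the products $\nabla_x\nabla_yg\,v$ and $\nabla_y^2g\,v$ by the two blocks of
$$\big[\nabla g(x_k,y_k+tv)-\nabla g(x_k,y_k)\big]/t.$$

### 2.2 Algorithm for Stochastic Bilevel Optimization

We maintain an estimate $\hat r$ of $r=\nabla_yg(x,y)$ at the current point. To *transport* it along a move from $z$ to $z+a$, we set
$$\hat r\leftarrow\hat r+\frac1b\sum_{i=1}^b\big[\nabla^2G(z+U_ia;\zeta_i)\,a\big]_y,\qquad U_i\sim\mathrm{Unif}[0,1]\text{ i.i.d.}\tag{2}$$

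**Y-step.** If $J$ divides $k$, *reset* $\hat r$ to the mean of $B$ samples of $\nabla_yG$ at the current point. Otherwise, transport $\hat r$ along the move from $x_{k-1}$ to $x_k$. Then repeat $D$ times: move $y$ to $y-\hat r/L$ and transport $\hat r$.

**V-step.** Repeat $D$ times the update $v\leftarrow\Pi(v-(\hat Av-c_{k,y})/L)$. Here $\hat Av$ is the mean of $b$ fresh samples of $\nabla_y^2G(x_k,y_k;\zeta)v$, and $\Pi$ projects onto the ball of radius $M/\mu$.

In line 2, we average $J$ samples of $\nabla F$ and project onto the ball of radius $M$. In line 4, we average $J$ sample products.

The algorithm never uses $\nabla_x^2G$. Unlike stocBiO, it multiplies by the transpose of the mixed block as well as by the block itself.

## 3 Definitions and Assumptions

**Assumption 1.** The function $f$ is $M$-Lipschitz and $\nabla f$ is $L_f$-Lipschitz. The function $g$ is $C^2$, $\nabla g$ is $L$-Lipschitz, and $g(x,\cdot)$ is $\mu$-strongly convex. The blocks $\nabla_x\nabla_yg$ and $\nabla_y^2g$ are $\rho$-Lipschitz. Finally, $\Phi(0)-\inf\Phi\le\Delta$.

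**Assumption 2.** The samples $\nabla F$, $\nabla G$ and $\nabla^2G$ are unbiased. At every point and for every vector $a$,
$$\mathbb E\|\nabla F-\nabla f\|^2\le M^2,\qquad\mathbb E\|\nabla G-\nabla g\|^2\le\sigma^2,\qquad\mathbb E\|(\nabla^2G-\nabla^2g)a\|^2\le L^2\|a\|^2.$$

Ji et al. (2021) impose regularity on every sample loss. Their hypotheses imply these variance bounds for the blocks our algorithm uses (their Lemma 1 and Assumption 4). We require regularity only of the means.

Set
$$\kappa=L/\mu,\qquad\ell=L_f+\rho M/\mu .$$
In the standard regime, $\ell=\Theta(\kappa)$.

**Definition 1.** An output $\hat x$ is *$\epsilon$-accurate* if $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

**Definition 2.** Gc counts gradient evaluations. MV counts products of a vector with $\nabla^2g$, $\nabla^2G$, or one of their blocks. Each stochastic call uses a fresh sample at one point.

In the lower bounds, an algorithm is any measurable, adaptive, randomized rule with a fixed budget of calls, and it must succeed in all dimensions. One exact call at $(z,a)$ returns all of $f(z)$, $\nabla f(z)$, $g(z)$, $\nabla g(z)$ and $\nabla^2g(z)a$.

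## 4 Main Results for Bilevel Optimization

For the upper bounds, let $0<\epsilon\le\kappa\min\{M,\sqrt{\ell\Delta}\}$ and $G_0\ge\|\nabla_yg(0,y_{-1})\|$. Set
$$\delta=\frac{\epsilon}{160\kappa\ell},\qquad\eta=\frac\delta{2\kappa},\qquad K=2\Big\lceil\frac{1280\kappa^2\ell\Delta}{\epsilon^2}\Big\rceil,$$
$$T=\min\{K,\lfloor\ell/L_f\rfloor\},\qquad S=1+\Big\lceil\log_2\Big(1+\frac{2G_0}{\mu\delta}+\frac M{\ell\delta}\Big)\Big\rceil,$$
with $T=K$ if $L_f=0$. The logarithmic quantity $S$ is paid once, at initialization. In the standard regime, $S=O(K)$.

For the lower bounds, let $\kappa\ge70$ and let $\ell_*>0$ be either $L_f$ or $\rho M/\mu$. With $c_0>0$ a small absolute constant, we assume
$$0<\epsilon\le c_0\,\kappa\min\Big\{\sqrt{\ell_*\Delta},\ \frac{M^3}{\ell_*\Delta}\Big\}.\tag{3}$$
In the standard regime, (3) holds for all $\epsilon$ below a constant independent of $\kappa$.

### 4.1 Deterministic Bilevel Optimization

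**Theorem 1.** Under Assumption 1, the algorithm of Section 2.1 always returns a point with $\|\nabla\Phi(\hat x)\|\le\epsilon$, and
$$\mathrm{Gc}(f)=O\Big(1+\frac{\kappa^2L_f\Delta}{\epsilon^2}\Big),\qquad\mathrm{Gc}(g)+\mathrm{MV}(g)=O\Big(\frac{\kappa^{5/2}\ell\Delta}{\epsilon^2}+\sqrt\kappa\,S\Big).$$
The same holds, with $\mathrm{MV}(g)=0$, for the gradient-only variant with $t=\mu\delta/M$.

**Theorem 2.** Assume (3). Every algorithm that is $\epsilon$-accurate on all problems satisfying Assumption 1 needs $\Omega(\kappa^{5/2}\ell_*\Delta\epsilon^{-2})$ exact calls. For $\ell_*=\rho M/\mu$, this holds even with $f$ linear and known. For $\ell_*=L_f$, the algorithm also needs $\Omega(\kappa^2L_f\Delta\epsilon^{-2})$ calls to $f$, even if $g$ is known.

The larger choice of $\ell_*$ is at least $\ell/2$. Hence the total complexity is $\Theta(\kappa^{5/2}\ell\Delta\epsilon^{-2})$ for small $\epsilon$, with absolute constants.

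### 4.2 Stochastic Bilevel Optimization

**Theorem 3.** Let Assumptions 1 and 2 hold, and choose
$$J=\Big\lceil\frac{M^2}{\ell^2\delta^2}\Big\rceil,\qquad b=\lceil144\kappa J\rceil,\qquad B=1+\Big\lfloor\frac{8\sigma^2}{\mu^2\delta^2}\Big\rfloor,\qquad D=\lceil8\kappa\rceil .$$
Then the algorithm of Section 2.2 is $\epsilon$-accurate, and
$$\mathrm{Gc}(F)=O\Big(\Big(1+\frac{\kappa^2L_f\Delta}{\epsilon^2}\Big)\frac{\kappa^2M^2}{\epsilon^2}\Big),\qquad\mathrm{Gc}(G)=O\Big(\Big(S+\frac{\ell\Delta}{M^2}\Big)\Big(1+\frac{\sigma^2\kappa^2\ell^2}{\mu^2\epsilon^2}\Big)\Big),$$
$$\mathrm{MV}(G)=O\Big(\Big(S+\frac{\kappa^2\ell\Delta}{\epsilon^2}\Big)\frac{\kappa^4M^2}{\epsilon^2}\Big).$$

**Theorem 4.** Assume (3) with $\ell_*=\rho M/\mu$, and assume $\epsilon\le c_0\sigma\rho M/\mu^2$. Every algorithm that is $\epsilon$-accurate on all problems satisfying Assumptions 1 and 2 needs
$$\Omega\Big(\frac{\rho M}{\mu}\cdot\frac{\kappa^6M^2\Delta}{\epsilon^4}\Big)$$
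calls. This holds even if $f$ is linear and known, and each call returns $G$, $\nabla G$ and the whole matrix $\nabla^2G$ at the query point.

The $\epsilon^{-4}$ terms in Theorems 3 and 4 agree up to an absolute constant whenever $L_f\le\rho M/\mu$. In the standard regime, the total complexity is $\Theta(\kappa^7\epsilon^{-4})$.

## 5 Conclusion

With Hessian-vector products, the complexity of (1) in the standard regime is $\Theta(\kappa^{7/2}\epsilon^{-2})$ for exact oracles and $\Theta(\kappa^7\epsilon^{-4})$ for bounded-variance oracles. We have not determined the optimal power of $\kappa$ when every sample loss is smooth and strongly convex. We also do not know whether Theorem 3 can be attained without the transposed mixed product.

## References

- Arjevani, Carmon, Duchi, Foster, Sekhari, Sridharan (2020). Second-order information in non-convex stochastic optimization: power and limitations. *COLT*.
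- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
- Beck, Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Chen, Ji, Zhang (2026). On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
- Chewi, de Dios Pont, Li, Lu, Narayanan (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.
- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Ghadimi, Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- Ji, Yang, Liang (2021). Bilevel optimization: convergence analysis and enhanced design. *ICML*; arXiv:2010.07962.
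- Khanduri, Zeng, Hong, Wai, Wang, Yang (2021). A near-optimal algorithm for stochastic bilevel optimization via double-momentum. *NeurIPS*.
- Pan, Yang (2026). Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.
- W. Wu et al. (2026). The minimax cost of smoothness in fully first-order stochastic bilevel optimization. arXiv:2610.03638.
- Yang, Ji, Liang (2021). Provably faster algorithms for bilevel optimization. *NeurIPS*.
- H. Zhang et al. (2026). Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, version of November 2026.
- Zhou, Luo, Dai, Ye (2026). On the convergence of single-loop stochastic bilevel optimization with approximate implicit differentiation. arXiv:2602.23633.

# Supplementary Materials

## A Supporting Lemmas

Write $|X|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\omega=\ell\delta/\mu$, so that $L\omega=\kappa\ell\delta$.

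**Lemma 1.** Fix $x$. Let $\tilde A\succeq\mu I$ and $\|\tilde B\|\le L$, with $\tilde A$ and $\tilde B$ within $e_2$ of $\nabla_y^2g(z^*)$ and $\nabla_x\nabla_yg(z^*)$, respectively. Let $\|\tilde c-\nabla f(z^*)\|\le e_1$. Put $e=e_1+e_2M/\mu$ and $\tilde v=\tilde A^{-1}\tilde c_y$. Then
$$\|\tilde v-v^*\|\le e/\mu,\qquad\|\tilde c_x-\tilde B\tilde v-\nabla\Phi(x)\|\le2\kappa e.$$
Moreover, $z^*$, $v^*$ and $\nabla\Phi$ are Lipschitz with constants $2\kappa$, $2\kappa\ell/\mu$ and $4\kappa^2\ell$.

*Proof.* We have $\|v^*\|\le M/\mu$ and
$$\tilde A(\tilde v-v^*)=(\tilde c_y-\nabla_yf)-(\tilde A-\nabla_y^2g)v^*,$$
which gives the first bound. The second error is at most $e_1+e_2\|v^*\|+L\|\tilde v-v^*\|\le(1+\kappa)e$.

Strong convexity gives $\mu\|y^*(x)-y^*(x')\|\le L\|x-x'\|$, so $z^*$ is $2\kappa$-Lipschitz. Now apply the two bounds to the derivatives at $z^*(x')$, for which $e\le2\kappa\ell\|x-x'\|$. ∎

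In particular, one outer step moves $z^*$ by at most $\delta$ and $v^*$ by at most $\omega$.

**Lemma 2.** Suppose that the following hold in Algorithm 1 for all $k$.

1. $|y_k-y^*(x_k)|_2\le\delta$.
2. If $T$ divides $k$, then $|c_k-\nabla f(x_k,y_k)|_2\le\ell\delta$.
3. There are $\tilde A_k\succeq\mu I$ and $\tilde B_k$ with $\|\tilde B_k\|\le L$, within $\rho\delta$ of $\nabla_y^2g(x_k,y_k)$ and $\nabla_x\nabla_yg(x_k,y_k)$, with the following property. For $\hat v_k=\tilde A_k^{-1}c_{k,y}$, each V-step and line 4 satisfy
$$|v_{\rm out}-\hat v_k|_2\le\tfrac12|v_{\rm in}-\hat v_k|_2+\omega,\qquad|h_k-c_{k,x}+\tilde B_k\hat v_k|_2\le L|v_k-\hat v_k|_2+L\omega.$$

Then the output is $\epsilon$-accurate. If the iterates are deterministic, every possible output has $\|\nabla\Phi\|\le\epsilon$.

*Proof.* The vector $c_k$ is at most $T-1$ steps old, so
$$|c_k-\nabla f(z^*(x_k))|_2\le\ell\delta+L_fT\delta\le2\ell\delta.$$
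Apply Lemma 1 pathwise with $e_2=\rho(\delta+\|y_k-y^*(x_k)\|)$. Then $|e|_2\le4\ell\delta$. Hence $|\hat v_k-v^*(x_k)|_2\le4\omega$ and $|\hat v_k-\hat v_{k-1}|_2\le9\omega$.

Since $|\hat v_0|_2\le M/\mu+4\omega$, the choice of $S$ gives $|v_0-\hat v_0|_2\le11\omega$. The bound $|v_k-\hat v_k|_2\le11\omega$ persists because $\frac12(11+9)+1=11$. Thus $\mathcal E_k=\|h_k-\nabla\Phi(x_k)\|$ satisfies
$$|\mathcal E_k|_2\le8\kappa\ell\delta+12L\omega=\epsilon/8.$$

By smoothness of $\Phi$,
$$\Phi(x_{k+1})\le\Phi(x_k)-\eta\|h_k\|+\eta\mathcal E_k+2\kappa^2\ell\eta^2.$$
Summing gives, on every sample path,
$$\frac1K\sum_k\|h_k\|\le\frac\epsilon8+\frac\epsilon{160}+\frac1K\sum_k\mathcal E_k.$$
By the output rule, $\|h_{\hat k}\|$ is at most twice the left side, and $\mathbb E\mathcal E_{\hat k}^2\le\frac2K\sum_k\mathbb E\mathcal E_k^2$. Therefore
$$|\nabla\Phi(x_{\hat k})|_2\le2\Big(\frac\epsilon4+\frac\epsilon{160}\Big)+\frac{\sqrt2\,\epsilon}8<\epsilon.$$
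In the deterministic case, $\mathcal E_k\le\epsilon/8$ for every $k$, so the bound holds for each admissible $\hat k$. ∎

## B Proof of Theorem 1

On an $L$-smooth convex function, $j$ FISTA iterations started at distance $R$ from a minimizer give suboptimality at most $2LR^2/(j+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). Under $\mu$-strong convexity, the squared distance is then at most $4\kappa R^2/(j+1)^2$. So each Y-step and V-step halves the distance to its target.

Condition 1 of Lemma 2 holds at $k=0$ because $2^{-S}G_0/\mu\le\delta$. It persists because $y^*$ moves by at most $\delta$ per step. Condition 2 is immediate. With exact products, condition 3 holds with the Hessian blocks at $(x_k,y_k)$.

In the gradient-only variant, the map
$$v\mapsto[\nabla_yg(x_k,y_k+tv)-\nabla_yg(x_k,y_k)]/t-c_{k,y}$$
is the gradient of an $L$-smooth, $\mu$-strongly convex function. Its zero $\hat v_k$ has norm at most $M/\mu$, so $t\|\hat v_k\|\le\delta$. Let $\tilde A_k$ and $\tilde B_k$ be the averages of the two Hessian blocks over the segment from $y_k$ to $y_k+t\hat v_k$. Then $\tilde A_k\hat v_k=c_{k,y}$. The difference quotient in line 4 is $L$-Lipschitz in $v$ and equals $\tilde B_k\hat v_k$ at $\hat v_k$. So condition 3 holds again.

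The algorithm makes $\lceil K/T\rceil\le2+2KL_f/\ell$ calls to $f$ and $O(\sqrt\kappa(K+S))$ calls to $g$. ∎

## C Proof of Theorem 2

Notation here and in Appendix E is independent of the algorithm's parameters. The letter $C$ denotes absolute constants, and derivatives are measured in operator norm.

### C.1 A smooth binary search tree

Fix smooth nondecreasing functions $\varphi,\psi,\theta$ on $\mathbb R$ such that:

- $\varphi$ is odd, concave on $[0,\infty)$, and equal to the identity on $[-1,1]$;
- $\psi=0$ on $[-\frac14,\frac14]$, and $\psi'(t)\ge1$ for $\frac12\le|t|\le1$;
- $|\varphi|,|\psi|\le2$, and $\varphi'(t)=\psi'(t)=0$ for $|t|\ge2$;
- $\theta=0$ on $(-\infty,\frac12]$ and $\theta=1$ on $[1,\infty)$.

Let $N=2^m$ and $s_j=2^{3j/4}$. A *node* $i\in\{1,\dots,N\}$ has *class* $k(i)$, where $2^{k(i)-1}$ is the largest power of two dividing $i$. It carries variables $p_i,q_i\in\mathbb R^d$, a unit vector $u_i$, and an orthogonal matrix $O_i$. Put $\bar u_i=O_iu_i$.

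The clipping map
$$\mathcal S_k(q)=4s_k\,\varphi\Big(\frac{\|q\|}{4s_k}\Big)\frac q{\|q\|}$$
is the identity for $\|q\|\le4s_k$ and has norm at most $8s_k$. It satisfies $\|\nabla^l\mathcal S_k\|\le Cs_k^{1-l}$ for $l\le3$. Define
$$t_i=\langle\bar u_i,\mathcal S_{k(i)}(q_i)\rangle,\qquad t_i'=\langle u_i,\mathcal S_{k(i)}(p_i)\rangle.$$

A dyadic interval $I\subseteq(0,N]$ of length $2^j$ has *level* $j$. Its right endpoint $b$ has class greater than $j$. If $j\ge1$, its midpoint $c$ has class $j$, and we call its left and right halves $I^-$ and $I^+$.

Let $a_0=4$ and $a_j=2a_{j-1}+8s_j$, so that $a_j\le50\cdot2^j$. At level 0, set $\Psi_I=U_I=-\varphi(t_b')$. At level $j\ge1$, set $\theta_I=\theta(t_c/s_j)$ and
$$U_I=-s_j\psi(t_b/s_j)-s_j\psi(t_c/s_j)-a_{j-1}\theta_I,\qquad\Psi_I=U_I+(1-\theta_I)\Psi_{I^-}+\theta_I\Psi_{I^+}.\tag{4}$$

Define weights by $P_{(0,N]}=1$, $P_{I^-}=(1-\theta_I)P_I$ and $P_{I^+}=\theta_IP_I$. On each level they are nonnegative and sum to one. Unrolling (4) gives
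$$\Psi:=\Psi_{(0,N]}=\sum_{j=0}^m\Lambda_j,\qquad\Lambda_j=\sum_{I\text{ of level }j}P_IU_I.$$
Finally, set
$$H=\Psi+\frac12\sum_{k=1}^{m+1}W_k,\qquad W_k=\Big(s_k^2+\sum_{k(i)=k}\|q_i\|^2\Big)^{1/2}.$$
Let $\bar H(q)$ be the restriction of $H$ to $p_i=O_i^\top q_i$. On this set, $t_i'=t_i$.

**Lemma 3.** We have $\bar H(0)-\inf\bar H\le50N$. If $|t_N|\le1$, then $\|\nabla\bar H(q)\|\ge\frac14$.

*Proof.* By induction on (4), all functions $\Psi_I$ of level $j$ take values in one common interval of length $a_j$. Each $W_k$ is minimized at zero, so the first claim follows.

*Monotonicity.* Regard the $t_i$ and $t_i'$ as independent variables. Differentiating the gate $\theta_I$ in (4) produces a nonnegative multiple of $\Psi_{I^+}-\Psi_{I^-}-a_{j-1}\le0$. By induction, every $\Psi_I$ is nonincreasing in every variable, and each partial derivative satisfies $-\partial\Psi\ge P_I(-\partial\Psi_I)$.

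Put $\alpha_i=-(\partial_{t_i}+\partial_{t_i'})\Psi\ge0$. If $P_I=1$ and $I$ has level $j$, then
$$\alpha_b\ge\psi'(t_b/s_j)\ \text{ and }\ \alpha_c\ge\psi'(t_c/s_j)\quad(j\ge1),\qquad\alpha_b\ge\varphi'(t_b)\quad(j=0).\tag{5}$$

Now suppose that $\|\nabla\bar H(q)\|<\frac14$ and $|t_N|\le1$.

*Claim. If node $i$ has class $k$ and $\alpha_{i'}=0$ for all other nodes $i'$ of class $k$, then $t_i\ge-s_k$ and $\alpha_i<1$.*

We first show that $t_i\ge-s_k$ and $\|q_i\|\le4s_k$. Suppose that one of these fails, so that $\|q_i\|\ge s_k$. We construct a direction $e$ supported on class $k$. For $i'\ne i$, take $e_{i'}=q_{i'}$. For $e_i$ there are two cases.

- If $\alpha_i=0$ or $\langle\bar u_i,q_i\rangle\le0$, take $e_i=q_i$. In the latter case, $t_i$ does not increase along $e_i$.
- Otherwise $0<t_i<2s_k$, because $\alpha_i$ vanishes for $|t_i|\ge2s_k$. Then $\|q_i\|>4s_k$, which forces $\langle\bar u_i,q_i\rangle<\|q_i\|/2$. Take $e_i=q_i-\langle\bar u_i,q_i\rangle\bar u_i$. Since $\varphi(r)/r$ is nonincreasing for $r>0$, $t_i$ does not increase along $e_i$.

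In both cases the derivative of $\Psi$ along $e$ is nonnegative. Also $\langle q,e\rangle=\|e\|^2$, and
$$\|e\|^2\ge\tfrac34\sum_{k(i')=k}\|q_{i'}\|^2\ge\tfrac38W_k^2.$$
Hence $\|\nabla\bar H\|\ge\|e\|/(2W_k)>\frac14$, a contradiction.

So $\|q_i\|\le4s_k$, and $\nabla_{q_i}t_i=\bar u_i$. It follows that $-\frac14<\langle\nabla_{q_i}\bar H,\bar u_i\rangle\le-\alpha_i+\frac12$. This proves the claim.

*Descent through the tree.* We find at each level $j$ an interval $I$ with
$$P_I=1,\qquad\alpha_b<1,\qquad|t_b|\le s_j.$$
The root qualifies by the claim, since $N$ is the only node of class $m+1$.

Given such an $I$ with $j\ge1$, (5) gives $|t_b|<s_j/2\le s_{j-1}$. Any class-$j$ node other than $c$ enters $\Psi$ only through $\Psi_{I'}$ for another level-$j$ interval $I'$, and $P_{I'}=0$. So the claim applies to $c$. Together with (5), it leaves two possibilities. If $t_c>s_j$, then $I^+$ qualifies. If $|t_c|<s_j/2$, then $I^-$ qualifies.

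At level 0 we obtain $|t_b|\le1$ and $\alpha_b<1$. This contradicts (5). ∎

We call $\Lambda_0,\dots,\Lambda_m$ and $W_1/2,\dots,W_{m+1}/2$ the *components* $H_\nu$ of $H$. To $\Lambda_j$ we attach the level $j_\nu=j$ and the scale $r_\nu=s_j$. To $W_k/2$ we attach $j_\nu=k$ and $r_\nu=W_k$. In all cases $r_\nu\ge s_{j_\nu}$.

**Lemma 4.** For $0\le l\le3$,
$$\|\nabla^lH_\nu\|\le C2^{j_\nu/4}r_\nu^{1-l},\qquad\|\nabla^lr_\nu\|\le Cr_\nu^{1-l}.$$
Consequently $\|\nabla H\|\le CN^{1/4}$ and $\|\nabla^2H\|\le C$.

*Proof.* For $W_k$, these are the usual bounds on derivatives of a Euclidean norm.

For an interval of level $j$, the nodes involved have class at least $j$. The chain rule therefore gives $\|\nabla^l\theta_I\|\le Cs_j^{-l}$ and $\|\nabla^lU_I\|\le C2^js_j^{-l}$.

Let $\Pi_j^{(l)}=\sum_{I\text{ of level }j}\|\nabla^lP_I\|$. Since $\theta_I$ and $1-\theta_I$ are nonnegative and sum to one, the Leibniz rule gives
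$$\Pi_{j-1}^{(l)}\le\sum_{i=0}^l\binom li\Pi_j^{(l-i)}(C/s_j)^i.$$
Starting from the root, the binomial theorem yields $\Pi_j^{(l)}\le(\sum_{i>j}C/s_i)^l=O(s_j^{-l})$. A second use of the Leibniz rule gives
$$\|\nabla^l\Lambda_j\|\le C2^js_j^{-l}=C2^{j/4}s_j^{1-l}.$$
The last two claims follow by summing $2^{j/4}$ and $2^{-j/2}$ over the levels. ∎

Call a point *$i$-blind* if
$$|\langle\bar u_l,q_l\rangle|\le\|q_l\|/(40s_{m+1})\qquad\text{for all }l\ge i.$$
This condition is scale invariant, and it implies $|t_l|\le\frac15$ for $l\ge i$. The *$i$-truncation* of a component is obtained by replacing $t_l$ with 0 for all $l\ge i$.

**Lemma 5.** Near an $i$-blind point, every component equals its $i$-truncation. Among the vectors $u_l$ and $\bar u_l$, the truncation of $\Lambda_0$ involves only $\bar u_1,\dots,\bar u_{i-1}$ and $u_1,\dots,u_i$. The other truncations involve only $\bar u_1,\dots,\bar u_{i-1}$.

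*Proof.* The variable $t_l$ occurs only in $\psi(t_l/s_j)$ and $\theta(t_l/s_j)$, which vanish for $|t_l|\le\frac14$. The variable $t_b'$ occurs only in the term of $\Lambda_0$ belonging to $(b-1,b]$. For $b>i$, the weight of this interval contains the factor $\theta(t_{b-1}/s_{k(b-1)})$, which is zero after truncation. ∎

### C.2 Two bilevel instances

Let $n=\lfloor\sqrt{\kappa/70}\rfloor$. Write $O_i=O_{i,n}\cdots O_{i,1}$ with orthogonal factors.

The upper variable is $x=(x_i)_{i\le N}$, with $x_i\in\mathbb R^d$. The lower variable is $y=(Y,w)$. Here $Y$ collects the blocks $p_i,Y_{i,1},\dots,Y_{i,n-1},q_i\in\mathbb R^d$, and $w$ has one scalar $w_\nu$ for each component. With the abbreviations $Y_{i,0}=p_i/\sqrt n$ and $Y_{i,n}=q_i/\sqrt n$, let
$$Q(x,Y)=\sum_i\Big[\frac{n^2}2\mathcal D_i+\frac12\|q_i\|^2-n^2\langle x_i,q_i\rangle\Big],\qquad\mathcal D_i=\sum_{j=1}^n\|Y_{i,j}-O_{i,j}Y_{i,j-1}\|^2.$$

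By Cauchy–Schwarz, $\|Y_{i,j}\|^2\le2\|q_i\|^2/n+2n\mathcal D_i$ for each $j$. Therefore $\|Y\|^2\le\sum_i(5\|q_i\|^2+4n^2\mathcal D_i)$. Also $\sum_i\mathcal D_i\le4\|Y\|^2$. It follows that
$$\tfrac15I\preceq\nabla_Y^2Q\preceq5n^2I.\tag{6}$$
The minimizer of $Q(x,\cdot)$ has $\mathcal D_i=0$, $q_i=n^2x_i$ and $p_i=O_i^\top q_i$.

Next we store each component in its own scalar. Let $\gamma_\nu=2^{-j_\nu/12}/5$. Each level has at most two components, so $\sum_\nu\gamma_\nu^2\le1$. For $\beta\ge0$, define
$$h_\nu=\beta H_\nu/\gamma_\nu,\qquad E_\nu=\tfrac12h_\nu^2-h_\nu r_\nu\varphi(w_\nu/r_\nu),\qquad\hat g=Q+\tfrac12\|w\|^2+\sum_\nu E_\nu.$$
Write $E_0$ for the term belonging to $\Lambda_0$.

**Lemma 6.** There is an absolute constant $C_1$, at least as large as the constants in Lemma 4, such that the following hold whenever $C_1\beta N^{1/3}\le\frac1{10}$.

1. $\nabla_y^2\hat g\succeq\frac1{10}I$, $\|\nabla^2\hat g\|\le7n^2$ and $\|\nabla^3\hat g\|\le C_1\beta$.
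2. $\|\nabla E_0\|\le C_1\beta$ and $\|\nabla^2E_0\|\le C_1\beta$.
3. The minimizer of $\hat g(x,\cdot)$ consists of the minimizer $Y$ of $Q(x,\cdot)$ and $w_\nu=h_\nu(Y)$.

*Proof.* By Lemma 4, $\|\nabla^lh_\nu\|\le A_\nu r_\nu^{1-l}$ with $A_\nu=C\beta2^{j_\nu/3}$. For $C_1$ large, $A_\nu\le\frac12$.

Since $\varphi'$ has compact support, the $l$-th derivative of $(r,w)\mapsto r\varphi(w/r)$ is bounded by $Cr^{1-l}$, uniformly in $w$. The chain and Leibniz rules give
$$\|\nabla^lE_\nu\|\le CA_\nu r_\nu^{2-l}\qquad(l\le3).$$
This proves part 2. Summing over components,
$$\sum_\nu\|\nabla^2E_\nu\|\le C\beta N^{1/3},\qquad\sum_\nu\|\nabla^3E_\nu\|\le C\beta\sum_{j\ge0}2^{j/3-3j/4}\le C\beta.$$
With (6), this proves part 1.

For part 3, note that $|h_\nu|\le r_\nu/2$. Near the stated point we therefore have $\frac12w_\nu^2+E_\nu=\frac12(w_\nu-h_\nu)^2$. So that point is stationary, and by strong convexity it is the minimizer. ∎

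Now set
$$\ell'=\frac{\ell_*}{10C_1},\qquad\lambda=\frac{8\epsilon}{\ell'n^2},\qquad g(z)=10\mu\lambda^2\,\hat g(z/\lambda).$$
Let $N$ be the largest power of two not exceeding $\Delta/(50\ell'\lambda^2)$. The first term in (3) ensures $N\ge1$, and
$$N=\Theta(\kappa^2\ell_*\Delta/\epsilon^2).$$
Since $(\ell'\lambda/M)^3N=O(\epsilon\ell_*\Delta/(\kappa M^3))$, the second term in (3) ensures
$$C_1(\ell'\lambda/M)N^{1/3}\le\tfrac1{10}.\tag{7}$$

- **Instance I** ($\ell_*=\rho M/\mu$). Take $\beta=\ell'\lambda/M$ and $f=M\sum_\nu\gamma_\nu w_\nu$. Then $f$ is linear and $M$-Lipschitz, and $\|\nabla^3g\|\le10\mu C_1\beta/\lambda=\rho$.
- **Instance II** ($\ell_*=L_f$). Take $\beta=0$ and $f=\ell'\lambda^2H(Y/\lambda)$. Then $g$ is quadratic. By Lemma 4 and (7), $f$ is $M$-Lipschitz and $L_f$-smooth.

In both instances, Lemma 6 shows that $g$ is $\mu$-strongly convex in $y$, that $\|\nabla^2g\|\le70\mu n^2\le L$, and that
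$$\Phi(x)=\ell'\lambda^2\,\bar H(n^2x/\lambda).$$
By Lemma 3, the initial gap is at most $\Delta$, so Assumption 1 holds. The same lemma gives
$$|\langle\bar u_N,x_N\rangle|\le\|x_N\|/(40s_{m+1})\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge2\epsilon.\tag{8}$$

From now on, the $u_i$ are uniform on the sphere and the $O_{i,j}$ are Haar distributed, all independently.

### C.3 Passing a direction through random rotations

The next lemma rests on the conditional invariance of Haar measure, as in other matrix-vector lower bounds (for example, Chewi et al., 2023).

Let $u$ be uniform on the sphere of $\mathbb R^d$, and let $R_1,\dots,R_n$ be Haar orthogonal matrices, all independent. In one *sweep*, a deterministic procedure simultaneously chooses one vector for each $j$ and receives its image under $R_j$ or $R_j^\top$, as it prefers. Fix $t_0\ge0$. Let $\mathcal F_t$ be generated by the first $t$ sweeps, together with $u$ if $t\ge t_0$. The choices in sweep $t+1$ are $\mathcal F_t$-measurable.

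**Lemma 7.** Let $t<t_0+n$ and $d>2t$. Every $\mathcal F_t$-measurable vector $a$ with $\|a\|\le1$ satisfies
$$\mathbb E\langle a,R_n\cdots R_1u\rangle^2\le C(t)/d,$$
where $C(t)$ depends only on $t$.

*Proof.* Put $u^j=R_j\cdots R_1u$. Let $e(j,t)$ be the supremum of $\mathbb E\langle a,u^j\rangle^2$ over all such $a$.

After $t$ sweeps, $R_j$ is known on a subspace $V_j$. We may assume that each forward query is a unit vector orthogonal to the current $V_j$, and each backward query is a unit vector orthogonal to $R_jV_j$. Indeed, the original answers can be recovered from these by linearity. Then $\dim V_j=t$.

Condition on $\mathcal F_t$, on $u$, and on all matrices other than $R_j$. By invariance of Haar measure, applied one query at a time, $R_j$ restricted to $V_j^\perp$ is a uniformly random isometry onto $(R_jV_j)^\perp$. Hence, for $j\ge1$,
$$\mathbb E\langle a,u^j\rangle^2\le\mathbb E\|\mathrm{Proj}_{V_j}u^{j-1}\|^2+\frac1{d-t}.$$

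An orthonormal basis of $V_j$ consists of the forward queries and the vectors $R_j^\top a'$ for backward queries $a'$. Since $\langle R_j^\top a',u^{j-1}\rangle=\langle a',u^j\rangle$, we obtain
$$e(j,t)\le\sum_{s<t}\big[e(j-1,s)+e(j,s)\big]+\frac2d.$$
For $t<t_0$, the vector $u$ is independent of $\mathcal F_t$, so $e(0,t)\le1/d$. Induction on $t$ now gives $e(j,t)\le C(t)/d$ whenever $t<t_0+j$, because $s<t$ then implies $s<t_0+j-1$. ∎

### C.4 Proof of Theorem 2

Let $n'=\lceil n/4\rceil$, and consider an algorithm making fewer than $Nn'$ calls. Pad its run to $Nn'$ queries, with the last query having $q_N=\hat x_N$. Divide the queries into $N$ consecutive stages of length $n'$.

In the *ideal run*, queries of stage $i$ are answered using the instance built from the $i$-truncated components. If every stage-$i$ query of the ideal run is $i$-blind, for all $i$, then Lemma 5 and induction show that the real and ideal runs coincide. In that event, (8) applies to the output.

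Fix a node $l$. Condition on the algorithm's seed and on all random data of the other nodes. Through stage $l$, the ideal answers do not use $\bar u_l$, and they use $u_l$ only in stage $l$. They access each $O_{l,j}$ through at most four products per call: two for the value and gradient of $Q$, and two for its Hessian-vector product.

Thus each call costs four sweeps. Take $t_0=4n'(l-1)$. Every query in stages $1,\dots,l$ is $\mathcal F_t$-measurable for some $t\le t_0+4(n'-1)<t_0+n$. Apply Lemma 7 to $a=q_l/\|q_l\|$, with $a=0$ if $q_l=0$. By Markov's inequality, the blindness condition for node $l$ fails at that query with probability at most $C(n,N)/d$.

Take a union bound over nodes and queries, and choose $d$ large. Then $\|\nabla\Phi(\hat x)\|\ge2\epsilon$ with probability at least $7/8$. Averaging over the random instance yields a fixed instance with $\mathbb E\|\nabla\Phi(\hat x)\|^2>\epsilon^2$. Since $Nn'=\Omega(\kappa^{5/2}\ell_*\Delta\epsilon^{-2})$, the bound on the total number of calls follows.

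For calls to $f$, use Instance II and disclose all the $O_{i,j}$, which determine $g$. Let each stage consist of one query to $f$. Given the matrices, the first $l$ ideal queries are independent of the uniform vector $\bar u_l$. Each normalized query block therefore has mean squared correlation at most $1/d$ with $\bar u_l$. The same argument shows that fewer than $N$ calls to $f$ do not suffice. ∎

## D Proof of Theorem 3

We verify the three conditions of Lemma 2. Put $\tau=\mu\delta$.

**One Y-step.** The increment in (2) is conditionally unbiased for the change in $r$, with conditional variance at most $2L^2\|a\|^2/b$. So $\hat r-r$ is a martingale between resets. Just after a reset, its second moment is at most $\sigma^2/B\le\tau^2/8$.

For an inner move $y\leftarrow y-\hat r/L$, let $\bar A$ be the average of $\nabla_y^2g$ along the move. Then
$$\hat r^+=(I-\bar A/L)\hat r+\chi,$$
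where $\chi$ is conditionally centered with conditional variance at most $2\|\hat r\|^2/b$. Hence
$$\mathbb E\|\hat r^+\|^2\le\Big[\Big(1-\frac1\kappa\Big)^2+\frac2b\Big]\mathbb E\|\hat r\|^2\le\Big(1-\frac1{2\kappa}\Big)\mathbb E\|\hat r\|^2.$$
If the $D$ inner moves start from $|\hat r|_2\le R$, we obtain two conclusions.

- (a) They end with $|\hat r|_2\le e^{-2}R\le R/7$.
- (b) They add at most $(2/b)\cdot2\kappa R^2\le R^2/(36J)$ to $\mathbb E\|\hat r-r\|^2$.

An outer move has $L\eta=\tau/2$. It changes $r$ by at most $\tau/2$, and its transport adds at most $\tau^2/(288J)$ to $\mathbb E\|\hat r-r\|^2$.

**Initialization.** At $k=0$, every Y-step begins with a reset. If it starts from $|r|_2=R'$, then (a) and (b), with $R=R'+\tau/2$, show that it ends with
$$|r|_2\le\frac R7+\frac\tau{\sqrt8}+\frac R6\le\frac{R'}3+\frac{2\tau}3.$$
By the choice of $S$, the last of these Y-steps starts from $|r|_2\le3^{1-S}G_0+\tau\le3\tau/2$.

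**Condition 1.** From that Y-step on, we show by induction that $|\hat r-r|_2\le\tau/2$ after every reset and transport, and that each inner loop starts with $|r|_2\le3\tau/2$.

These bounds at the start of a loop allow $R=2\tau$ in (a) and (b). At most $J$ loops and $J$ outer moves occur between resets, so
$$\mathbb E\|\hat r-r\|^2\le\tau^2\Big(\frac18+\frac19+\frac1{288}\Big)\le\frac{\tau^2}4.$$
The loop ends with $|r|_2\le2\tau/7+\tau/2\le\tau$. The next outer move raises this to at most $3\tau/2$, which completes the induction. Strong convexity now gives $|y_k-y^*(x_k)|_2\le\tau/\mu=\delta$.

**Condition 2.** The ball of radius $M$ contains $\nabla f$, so projection does not increase the error. The error is thus at most $M/\sqrt J\le\ell\delta$.

**Condition 3.** Take $\tilde A_k$ and $\tilde B_k$ to be the Hessian blocks at $(x_k,y_k)$. Since $\|c_k\|\le M$, the target $\hat v_k$ lies in the ball of radius $M/\mu$, as do all iterates $v$. Conditionally on the past, one update satisfies
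$$\mathbb E\|v^+-\hat v_k\|^2\le\Big(1-\frac1\kappa\Big)\|v-\hat v_k\|^2+\frac{M^2}{\mu^2b}.$$
After $D$ updates,
$$|v_{\rm out}-\hat v_k|_2^2\le e^{-8}|v_{\rm in}-\hat v_k|_2^2+\frac{\kappa M^2}{\mu^2b}\le\tfrac14|v_{\rm in}-\hat v_k|_2^2+\omega^2.$$
The sampling error in line 4 has $|\cdot|_2$-norm at most $LM/(\mu\sqrt J)\le L\omega$. So Lemma 2 applies, and the output is $\epsilon$-accurate.

**Counts.** We have
$$\mathrm{Gc}(F)=\lceil K/T\rceil J,\qquad\mathrm{Gc}(G)\le(S+K/J)B,\qquad\mathrm{MV}(G)=O((K+S)Db).$$
Substituting $J=\Theta(\kappa^2M^2/\epsilon^2)$, $K=\Theta(\kappa^2\ell\Delta/\epsilon^2)$ and $Db=O(\kappa^2J)$ gives the stated bounds. ∎

## E Proof of Theorem 4

Take Instance I of Appendix C.2 and disclose all the $O_{i,j}$. Let
$$g_0(z)=10\mu\lambda^2E_0(z/\lambda)$$
be the part of $g$ that stores the leaves of the tree. By part 2 of Lemma 6,
$$\|\nabla g_0\|\le\rho\lambda^2,\qquad\|\nabla^2g_0\|\le\rho\lambda.$$

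Set
$$\pi=(\rho\lambda/L)^2=\Theta\big(\epsilon^2/(\kappa^4M^2)\big).$$
Condition (3) implies $\epsilon\le c_0\kappa M$, so $\pi\le1$ for small $c_0$. Define $F=f$ and
$$G(z;\zeta)=g(z)+(\zeta/\pi-1)\,g_0(z),\qquad\zeta\sim\mathrm{Bernoulli}(\pi).$$
These samples are unbiased, and
$$\mathbb E\|\nabla^2G-\nabla^2g\|^2\le\frac{\rho^2\lambda^2}\pi=L^2,\qquad\mathbb E\|\nabla G-\nabla g\|^2\le\frac{\rho^2\lambda^4}\pi=L^2\lambda^2.$$
Since $L\lambda=\Theta(\epsilon\mu^2/(\rho M))$, the hypothesis on $\epsilon$ gives $L\lambda\le\sigma$. Thus Assumption 2 holds.

Consider an algorithm making at most $N/(8\pi)$ calls, and treat its output as one more query with $q_N=\hat x_N$. Say that a query belongs to stage $i$ if exactly $i-1$ earlier calls had $\zeta=1$. By Markov's inequality, with probability at least $7/8$, all queries belong to stages at most $N$.

In the ideal run, answer stage-$i$ queries with the $i$-truncated components, and stop if stage $N$ ends. Fix a node $l$. By Lemma 5, answers in stages before $l$ do not involve $u_l$ or $\bar u_l$. Neither do the stage-$l$ answers with $\zeta=0$, because $G(\cdot;0)=g-g_0$ does not contain $\Lambda_0$. The one stage-$l$ answer with $\zeta=1$ arrives after the last query of that stage has been chosen.

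Consequently, given the seed, the coins $\zeta$, the matrices and the other vectors $u_{l'}$, all ideal queries in stages at most $l$ are fixed, while $\bar u_l$ is uniform on the sphere. Each such query violates the blindness condition for node $l$ with probability at most $(40s_{m+1})^2/d$. For large $d$, a union bound makes the total failure probability at most $1/8$.

With probability at least $3/4$, therefore, the real and ideal runs coincide and (8) applies to the output. Lemma 5 gives equality on a neighborhood of each query, so this conclusion covers function values and whole Hessians. Averaging over the random instance gives a fixed instance with
$$\mathbb E\|\nabla\Phi(\hat x)\|^2\ge3\epsilon^2.$$
An $\epsilon$-accurate algorithm thus needs more than
$$\frac N{8\pi}=\Omega\Big(\frac{\rho M}\mu\cdot\frac{\kappa^6M^2\Delta}{\epsilon^4}\Big)$$
calls. ∎
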